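\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}

\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\hX}{\widehat{X}}
\newcommand{\parab}[1]{\medskip\noindent\textbf{#1}\ }

\title{Unbiased Stream Aggregation Through Conservation of Weight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof that Priority-Based Aggregation (PBA), the reservoir algorithm of Duffield, Xu, Xia, Ahmed and Yu, estimates the total size of every key in a stream without bias. The total of a key is divided exactly among its stays in the reservoir. The estimate left by a stay has the same mean as the weight collected during it: as functions of the stay's random number, one is a rectangle and the other is a staircase of equal area. A single integral therefore replaces the original induction on conditional expectations. The proof holds for every stream, reservoir capacity and query time. It also covers Sample and Hold pre-sampling and identifies the mean of the error-filtered estimator.
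\end{abstract}

\noindent\textbf{Keywords:} Priority Sampling; Aggregation; Unbiased Estimation

\section{Introduction}

\subsection{Motivation}

A stream of items $(k_s,x_s)$ assigns to each key $k$, at each time $t$, the aggregate
\[
X_{k,t}=\sum_{s\le t:\ k_s=k}x_s .
\]
When only $m$ keys can be stored, these aggregates must be estimated. Priority-Based Aggregation (PBA) \cite{PBA} draws one random number when a key enters the reservoir and keeps it until the key leaves. This allows the reservoir to be held in a heap, with eviction in $O(\log m)$ time. The main theorem of \cite{PBA} states that the resulting estimates are unbiased.

Keeping the random numbers makes the theorem delicate. Successive sampling decisions about a key are dependent, and its items are rescaled by different random factors. A key can also be evicted and readmitted many times, and each eviction changes the competitors that it meets later. The proof in \cite{PBA} follows the conditional expectation of the estimate through these events, one arrival at a time. We show that this can be avoided.

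\subsection{Contribution and Summary of Results}

Besides its estimate, PBA keeps for each stored key a plain counter of the weight received since admission. Our idea is to remember this counter when the key is evicted, and to compare the estimate with it.

\begin{trivlist}
\item \textsl{Unbiased Estimation.} The counters of all the stays of a key sum to its true aggregate, whatever the random outcome. This identity accounts for all readmissions at once. Within one stay, the estimate and the counter have the same integral over that stay's random number. These two facts prove the main theorem of \cite{PBA} in full (Theorem~\ref{thm:main}). No result about sampling is assumed.
\item \textsl{Optimized Algorithms.} For completeness we reprove the deferred update rule of \cite{PBA} (Theorem~\ref{thm:defer}). We also apply the argument to pre-sampling and error filtering (Theorem~\ref{thm:first}). The proof of Theorem~\ref{thm:main} uses neither result.
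\end{trivlist}

Section~\ref{sec:related} reviews earlier proofs and the ideas taken from them. Section~\ref{sec:pba} defines PBA and states the theorem, and Section~\ref{sec:opt} treats the optimizations. Section~\ref{sec:compare} compares the proof with the original, and Section~\ref{sec:conclude} concludes. The proofs are in Section~\ref{sec:proofs}; the main one can be read directly after Section~\ref{sec:pba}.

\section{Related Work}\label{sec:related}

For distinct keys, PBA reduces to Priority Sampling. Duffield, Lund and Thorup \cite{DLT} prove that scheme unbiased by fixing the random numbers of all items but one, which leaves an inverse probability estimator \cite{HT}; see \cite{Daliri} for a recent account. Ting's threshold recalibration \cite{TingATS} extends this method by moving an item's random number to an extreme value, so as to obtain a threshold independent of it. We use both devices.

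Ahmed, Duffield and Xia \cite[Theorem~1]{ADX} give a short argument for distinct items whose sampling weights vary in time, and Ahmed and Duffield \cite{AD} treat sets of such items. There an item arrives once and is never readmitted. The criterion that an item survives while its random number lies below a running minimum appears in these papers and already in \cite{PBA}. We derive it again in the form that we need.

For repeated keys, the closest work is \cite{PBA} itself. Ahmed, Duffield and Rossi \cite{ADR} analyze the same estimator for repeated graph edges and extend it to products over edges. Their formulation also rests on one-step selection probabilities conditioned on thresholds. We have not found in this literature the comparison of each stay's estimate with its counter, which is the step that shortens our proof.

Other aggregation schemes alternate exact additions with sampling steps that are unbiased given the current state \cite{CDKLT,TingUSS}. Unbiasedness then follows from a short martingale argument \cite[Theorem~2]{TingUSS}. That argument does not apply directly to PBA, where the state contains the random numbers and determines which key is discarded.

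\section{Priority-Based Aggregation}\label{sec:pba}

\subsection{Preliminaries on Priority Sampling}

An item of weight $w>0$ receives the priority $w/u$, where $u$ is uniform on $(0,1]$. It beats a fixed threshold $z>0$ when $u<w/z$, which has probability $p=\min\{1,w/z\}$. Dividing a surviving item's value by $p$ preserves its mean. The only integral we shall need is $\int_0^1\ind{u<p}\,du=p$ for $0<p\le1$.

\subsection{Algorithm Description}\label{sec:alg}

Fix a capacity $m\ge1$ and a stream $(k_1,x_1),\dots,(k_n,x_n)$ with sizes $x_s>0$. Let $u_1,\dots,u_n$ be independent and uniform on $(0,1]$.

We represent each stay of a key in the reservoir by a \textbf{record}, named by the time at which it is opened. Record $r$ has key $k_r$, random number $u=u_r$, and three fields: a weight $w$, a probability $q$ and an estimate $a$. Its \textbf{priority} is $w/u$. The reservoir consists of the open records and is initially empty. At time $s$ the algorithm performs three steps.

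\begin{enumerate}
\item[(1)] \textsl{Admit.} If no open record has key $k_s$, open record $s$ with $w=a=0$ and $q=1$.
\item[(2)] \textsl{Add.} Add $x_s$ to both $w$ and $a$ in the open record with key $k_s$.
\item[(3)] \textsl{Discard.} If $m+1$ records are open, let $z_s$ be their least priority. Close the record that attains it (the oldest, in a tie) and set its estimate to $0$. In each surviving record, replace $q$ by $q'=\min\{q,w/z_s\}$ and $a$ by $aq/q'$.
\end{enumerate}

The estimate $\hX_{k,t}$ is the field $a$ of the open record with key $k$ after time $t$, or $0$ if there is none. The algorithm never uses a closed record again, but in the analysis that record keeps its last weight $w$.

This is the estimator of \cite[Section~3]{PBA}. The fields $w$ and $q$ are written $W_{k,s}$ and $q_{k,s}$ there, and $q'/q$ is written $Q_{k,s}$. For a key that survives a discard, steps (2) and (3) give the defining recursion $\hX_{k,s}=(\hX_{k,s-1}+\ind{k_s=k}\,x_s)/Q_{k,s}$. As in that section, every readmission uses a fresh random number.

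\subsection{Unbiased Estimation}

\begin{theorem}[Duffield, Xu, Xia, Ahmed and Yu \cite{PBA}]\label{thm:main}
For every key $k$ and time $t$, $\E[\hX_{k,t}]=X_{k,t}$.
\end{theorem}

The proof is in Section~\ref{sec:proofs} and is illustrated in Figure~\ref{fig:area}.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[x=4cm,y=0.5cm]
\draw[fill=gray!25] (0,0)--(0,3)--(0.6,3)--(0.6,2)--(0.8,2)--(0.8,1)--(1,1)--(1,0)--cycle;
\draw[->] (0,0)--(1.12,0) node[right]{$u$};
\draw[->] (0,0)--(0,5.4) node[above]{weight};
\node[below] at (0.6,0) {\small $0.6$};
\node[below] at (0.8,0) {\small $0.8$};
\node[below] at (1,0) {\small $1$};
\node[left] at (0,3) {\small $3$};
\begin{scope}[xshift=7cm]
\draw[fill=gray!25] (0,0) rectangle (0.5,4.8);
\draw[->] (0,0)--(1.12,0) node[right]{$u$};
\draw[->] (0,0)--(0,5.4) node[above]{estimate};
\node[below] at (0.5,0) {\small $0.5$};
\node[below] at (1,0) {\small $1$};
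\node[left] at (0,4.8) {\small $4.8$};
\end{scope}
\end{tikzpicture}
\caption{One record as a function of its own random number. It collects three unit items when $u$ is below $1$, $0.8$ and $0.6$ respectively, and is open at the query time when $u<0.5$. Both areas equal $2.4$.}
\label{fig:area}
\end{figure}

As an example, take $m=1$ and unit items with keys $A,B,A$. Key $A$ can own records $1$ and $3$. Almost surely, their final weights and estimates are
\begin{align*}
w_1&=1+\ind{u_1<u_2}, & a_1&=\ind{u_1<u_2}\,(1+u_2)/u_2,\\
w_3&=\ind{u_1>u_2}, & a_3&=\ind{u_1>u_2>u_3}/u_2 .
\end{align*}
The weights sum to the true aggregate $2$. Both quantities in the first row have mean $3/2$, and both in the second have mean $1/2$. The example also shows that fresh random numbers are necessary. If $u$ were a hash of the key alone, then $u_3=u_1$, so $a_3=0$ and the estimate would have mean $3/2$.

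\section{Optimizations}\label{sec:opt}

\subsection{Deferred Update}

Step (3) touches every open record. The implementation in \cite{PBA} avoids this by storing the largest threshold so far. Put $z_s=0$ if nothing is discarded at time $s$, let $z^*_0=0$ and $z^*_s=\max\{z^*_{s-1},z_s\}$, and read $w/0$ as $\infty$.

\begin{theorem}[\cite{PBA}]\label{thm:defer}
Suppose that record $r$ is open after time $t$, and let $W_s$ be its weight after time $s$. Then
\begin{itemize}
\item[(i)] $z^*_r=z_r$;
\item[(ii)] its probability after time $t$ is $q=\min\{1,\min_{r\le s\le t}W_s/z^*_s\}$.
\end{itemize}
\end{theorem}

On an interval where $W_s$ is constant, only the last term in this minimum matters. It is therefore enough to replace $q$ by $\min\{q,w/z^*\}$, keeping $aq$ fixed, just before an existing record receives an item or is queried. Then $q$ is correct at every addition and query, and hence so is $aq$. The discards depend only on $w/u$ and are unchanged. Thus deferred update returns the same estimates.

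\subsection{Pre-aggregation}

Merging consecutive items of equal key among the first $t$ arrivals produces another fixed stream with the same aggregates. Theorem~\ref{thm:main} applies to that stream.

\subsection{Pre-sampling and Error Filtering}

The remaining variants in \cite{PBA} change only the treatment of an item whose key has no open record. Allow such an item either to be dropped, or to open a record and add $x_s$ to $w$ but some amount $y_s\ge0$ to $a$. The decision and the amount may be any measurable functions of $x_s$, $z^*_{s-1}$ and an independent auxiliary random number. Put $y_s=0$ for a dropped item and $y_s=x_s$ for an item that finds its key in the reservoir.

\begin{theorem}\label{thm:first}
For any such variant, $\E[\hX_{k,t}]=\sum_{s\le t:\ k_s=k}\E[y_s]$.
\end{theorem}

Priority-Based Adaptive Sample and Hold, which adapts the scheme of \cite{EV}, opens the record with probability $\min\{1,x_s/z^*_{s-1}\}$ and then uses $y_s=\max\{x_s,z^*_{s-1}\}$. Hence $\E[y_s]=x_s$, and this variant is unbiased even though its sampling rate is fed back from the reservoir.

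Error Filtering, with or without pre-sampling, uses $y_s=0$ for the first item of a record. Its mean is therefore exactly the expected weight of the items that find their key already stored:
\[
\E[\hX_{k,t}]=\sum_{s\le t:\ k_s=k}x_s\,\Prob[\,k\text{ is in the reservoir after time }s-1\,].
\]

\section{Comparison of the Proofs}\label{sec:compare}

\parab{Steps removed.}
The proof in \cite{PBA} is an induction on $t$. At each time it partitions the probability space by whether $k$ is stored and, if so, when it was last admitted. It then separates cases according to the arriving key, conditions on the thresholds seen since admission, and identifies $Q_{k,t}$ as a ratio of two conditional survival probabilities. Our proof keeps the survival criterion. It replaces the rest by the deterministic identity \eqref{eq:split} and one integration of \eqref{eq:area}. No one-step expectation is computed, and the conditional law of a surviving random number is never needed.

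\parab{Dependence of the thresholds.}
The original proof conditions on the values $z_{k,s}$, the least priority among keys other than $k$ at time $s$. This needs care, because after $k$ is evicted those values carry information about its random number. Take $m=1$ and three distinct unit items. Up to a null set, $z_{1,2}=z_{1,3}$ holds exactly when $u_3<u_2<u_1$. On this event of probability $1/6$ the first key has been evicted. Its conditional survival probability is then $0$, although the running minimum is positive. The appropriate thresholds are those of a run in which the record is never closed. Our proof includes this point, so its brevity does not come from leaving the dependence untreated.

\section{Conclusions}\label{sec:conclude}

PBA is unbiased because the records of a key share out its total weight, and each record's estimate has the same mean as its share. The argument does not use the particular numerator of the priority. In step (3), $w$ may be replaced throughout by any positive measurable function of the record's fields, with the same proof. This includes positive affine functions of the estimate, a variant reported in \cite{PBA} with its proof omitted.

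\section{Proofs of the Theorems}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For each $r\le t$ with $k_r=k$, let $w_r$ and $a_r$ be the weight and estimate of record $r$ after time $t$, both $0$ if it was never opened. Every item is added to exactly one record, and closed records have estimate $0$, so
\begin{equation}\label{eq:split}
X_{k,t}=\sum_r w_r,\qquad \hX_{k,t}=\sum_r a_r .
\end{equation}
It suffices to show that $\E[a_r]=\E[w_r]$. Both variables are nonnegative, so we may fix all random numbers except $u=u_r$ and integrate over $u$ first. The fixed numbers decide whether record $r$ is opened; assume that it is.

Run the algorithm with $u=0$, so that record $r$ has infinite priority and is never closed. Let $p_s>0$ be its field $q$ after time $s\ge r$, and put $p_{r-1}=1$. Thus $p_s$ is the running minimum of $1$ and the ratios $w/z$ of its weight to the threshold at the discards of this run. Now take any $u\in(0,1)$ other than these finitely many ratios. The run with this $u$ makes the same discards and updates as long as $w/u>z$, and closes record $r$ the first time that $w/u<z$. Hence the record is open after time $s$ exactly when $u<p_s$, and it then has $q=p_s$.

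An item of key $k$ arriving at time $s\in[r,t]$ is therefore added to record $r$ exactly when $u<p_{s-1}$. It then increases $w$ by $x_s$ and the product $aq$ by $x_sp_{s-1}$. Surviving a discard leaves $aq$ unchanged. Summing over these items,
\begin{equation}\label{eq:area}
w_r=\sum_s x_s\,\ind{u<p_{s-1}},\qquad
a_r=\frac{\ind{u<p_t}}{p_t}\sum_s x_s\,p_{s-1}.
\end{equation}
The $p_s$ do not depend on $u$, so both expressions have integral $\sum_s x_sp_{s-1}$ over $(0,1]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:defer}]
(i) As in \cite{PBA}, we use the fact that priorities never decrease. We show by induction that after time $s$ every open record has priority at least $z^*_s$. Only times at which a record is opened need checking. If nothing is discarded, no discard has yet occurred and $z^*_s=z_s=0$. If the new record is discarded, all survivors are older and have priority at least $\max\{z^*_{s-1},z_s\}=z^*_s$. If an older record is discarded, then $z_s\ge z^*_{s-1}$, so all survivors have priority at least $z_s=z^*_s$. This completes the induction, and $z^*_s=z_s$ in both cases where the new record survives.

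(ii) Step (3) gives $q=\min\{1,\min_{r\le s\le t}W_s/z_s\}$. By (i), for each $s\in[r,t]$ there is $j\in[r,s]$ with $z^*_s=z_j$. Then $W_j/z_j\le W_s/z^*_s\le W_s/z_s$, so the two minima agree.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:first}]
Let $b_r$ be the total of the amounts $y_s$ added to record $r$ by time $t$. Over the records of key $k$ we have $\sum_r b_r=\sum_{s\le t:\ k_s=k}y_s$ and $\sum_r a_r=\hX_{k,t}$. Follow the proof of Theorem~\ref{thm:main}, fixing the auxiliary random numbers too. Neither the opening of record $r$ nor the amount $y_r$ depends on $u_r$. While that record is open, the two runs have the same $z^*$ and so treat new keys alike, and each later item of key $k$ has $y_s=x_s$. Thus \eqref{eq:area} holds with $b_r$ in place of $w_r$ and $y_r$ in place of $x_r$. Integrating gives $\E[a_r]=\E[b_r]$, and we sum over $r$.
\end{proof}

\end{document}
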